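# Practically Safe Convergence Can Require Non-Elementary Trajectory Lengths with Five KKT Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe extremum seeking (ES) controller of Williams, Krstic and Scheinker is analyzed for constrained problems with a single Karush–Kuhn–Tucker (KKT) point. We ask how many such points can be allowed before safe trajectories become impractically long. We consider smooth problems of conditioning $N$ whose safe set is diffeomorphic to an $n$-ball and contains no critical point of the objective. The number of KKT points is then odd. With one or three, there is a continuous, exactly safe strategy, built from knowledge of the maps, whose paths have length $O(nN^8)$. With five, in every dimension $n\ge6$, no fixed tower of exponentials in $N$ suffices. Our examples have a linear objective, one local minimizer and four strict saddles. The lower bound is a tower of height $\frac13\log_2N-O(1)$. It holds for every controller that depends continuously on the initial condition and is practically safe and uniformly practically convergent from the whole safe set, even if it knows both maps.

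## I. Introduction

This paper gives a limit on how far the semi-global guarantees of safe ES in [1] can be extended. The task is to steer a parameter $\theta$, from any safe initial value, toward the solution of

$$\min_{\theta\in\mathbb R^n}J(\theta)\quad\text{s.t.}\quad h(\theta)\ge0,\tag{1}$$

while violating the constraint only slightly. The analysis in [1] allows non convex $J$ and $h$. However, its Optimizer Condition [1, Assumption 3] forbids every KKT point on the boundary except the minimizer, including strict saddles. It is natural to hope that a better controller could tolerate a few saddles at moderate cost, at least when the safe set is a ball. We show that, with a model available, two extra KKT points cost only polynomial path length (Theorem 4). In dimension at least six, four extra saddles can force a tower of exponentials on every continuous controller (Theorem 8).

Later work on safe ES assigns the rate of attraction to the safe set locally [2], or combines strict safety on non convex sets with local convergence [3]. The model-based dynamics behind [1] are the safe gradient flow of [4]. Undesired equilibria of safety filters are studied in [5].

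Topological obstructions in safe control concern whether a continuous controller exists [6], [7]. A continuous motion planner exists exactly on contractible spaces [8]. These obstructions all vanish for a freely actuated parameter in a ball. The obstruction here is quantitative: controllers exist, but all of them produce very long trajectories.

Our closest sources are in quantitative topology. Nabutovsky [9] showed that unknotting a thick hypersphere can require non-computably thin intermediate shapes. Lishak [10] and Bridson [11] found balanced presentations of the trivial group that are very hard to trivialize, and Lishak and Nabutovsky applied hard presentations to four-dimensional geometry [12]. We use the theorem of [10] without reproving it, and the counting argument in Lemma 7 follows the method of [9], [12]. Lemma 3 is a version of a principle of Gromov and of Nabutovsky and Rotman [13].

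The contribution of this paper is the threshold between three and five KKT points. For the lower bound, we realize any two-generator, two-relator presentation of the trivial group as a polynomially conditioned problem (1) with a linear objective and five KKT points. For the upper bound, we show that three KKT points never create this difficulty.

**Notation:** $B_R(p)$ is the closed Euclidean ball. Set $E_0=1$ and $E_{i+1}=2^{E_i}$. The *width* of a homotopy $H:[0,T]\times X\to\mathbb R^n$ is the supremum over $x$ of the length of $H(\cdot,x)$. A map into the safe set is *$W$-contractible* if it is homotopic there to a constant with width at most $W$. Paths are concatenated from left to right, and a bar denotes reversal.

## II. Algorithm Class

Let $\mathcal C_\rho=\{h\ge\rho\}$ and $\mathcal C=\mathcal C_0$, and let $\theta_c^*$ be the minimizer of (1). A *$(\delta,\nu)$-strategy* is a continuous map $\Theta:[0,T]\times\mathcal C\to\mathcal C_{-\delta}$, for some $T>0$, such that

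$$\Theta(0,\theta)=\theta,\qquad \|\Theta(T,\theta)-\theta^*_c\|\le\nu\qquad\text{for all }\theta\in\mathcal C.\tag{2}$$

Consider any closed loop $\dot\xi=\mathcal F(t,\xi)$, $\theta=\mathcal G(t,\xi)$, where $\mathcal F,\mathcal G$ are continuous and $\mathcal F$ is locally Lipschitz in $\xi$. Let $\xi(0)$ depend continuously on $\theta(0)$. Suppose that for some $\gamma>0$, some $\beta\in\mathcal{KL}$ and all $\theta(0)\in\mathcal C$,

$$h(\theta(t))\ge h(\theta(0))e^{-\gamma t}-\delta,\qquad \|\theta(t)-\theta_c^*\|\le\beta(\|\theta(0)-\theta^*_c\|,t)+\nu/2 .$$

Then its solutions form a $(\delta,\nu)$-strategy for large $T$. These inequalities are the practical safety and stability guarantees of [1, Theorems 5 and 6].

No restriction is placed on the controller's dimension, gains, dither or knowledge of the maps. If the actuator imposes $\|\dot\theta\|\le v_{\max}$, a lower bound $W$ on width gives the lower bound $W/v_{\max}$ on the settling time $T$.

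## III. Assumptions

On $\partial\mathcal C$ define the residual

$$r(\theta)=\min_{\lambda\ge0}\|\nabla J(\theta)-\lambda\nabla h(\theta)\|.$$

Its zero set $\mathcal K$ is the set of KKT points.

**Assumption 1 (Safe Ball).** The maps $J,h:\mathbb R^n\to\mathbb R$ are smooth, and:

1. $\mathcal C$ is diffeomorphic to a closed $n$-ball, and $J$ has a unique minimizer on it;
2. $\nabla h\ne0$ on $\{h\le0\}$, and $\mathcal C_\rho$ is compact for each $\rho\le0$ in the image of $h$.

**Assumption 2 (Conditioning).** For some $N\ge2$:

1. $\mathcal C\subset B_N(0)$, and the gradients and Hessians of $J,h$ have norm at most $N$ on $B_N(0)$;
2. $\|\nabla J\|\ge1/N$ on $\mathcal C$, and $\|\nabla h\|\ge1/N$ on $\{|h|\le1/N\}$;
3. $\mathcal K$ is finite, and $r(\theta)\ge\operatorname{dist}(\theta,\mathcal K)/N$ on $\partial\mathcal C$.

These imply Assumptions 1, 2 and 6 of [1]. The only further hypothesis on the maps needed in [1] is the Optimizer Condition, which here reads $|\mathcal K|=1$.

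Near $p\in\mathcal K$, the residual is the norm of the gradient of $J|_{\partial\mathcal C}$. By Assumption 2.3, $p$ is a nondegenerate critical point of this restriction. We call its Morse index the *index* of $p$.

We use Morse theory for constrained problems [14, Ch. 3]. The homotopy type of $\mathcal C\cap\{J\le v\}$ changes only at KKT values, and a point of index $k$ attaches a $k$-cell along a small sphere near that point. Since $\mathcal C$ has Euler characteristic one, $|\mathcal K|$ is odd. Since $\mathcal C$ has the homology of a point, three KKT points must have indices $0,k,k+1$ for some $k\ge0$.

We also use *small moves*. Two sufficiently uniformly close maps into $\mathcal C$ are homotopic in $\mathcal C$ with width at most $1$. To see this, join them by segments and apply the nearest-point projection, which is Lipschitz near $\mathcal C$.

## IV. Trajectory Length of the Exact Algorithm

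Consider the exact dynamics of [1] with barrier gain one:

$$\dot\theta=F(\theta)=-\nabla J+\lambda\nabla h,\qquad \lambda=\frac{\max\{\nabla J^T\nabla h-h,0\}}{\|\nabla h\|^2}.\tag{3}$$

At critical points of $h$ we have $h>0$, so $\lambda$ is taken to be zero there and vanishes nearby. Thus $F$ is locally Lipschitz. Write $\phi_t$ for its flow. We have $\dot h\ge-h$, with equality when $\lambda>0$, so $\mathcal C$ is forward invariant.

**Lemma 1 (Short Trajectories).** *Under Assumptions 1–2, every solution of (3) starting in $\mathcal C$ converges to a point of $\mathcal K$ and has length at most $\ell:=8|\mathcal K|N^8$.*

*Proof.* Substituting $\nabla J=\lambda\nabla h-F$ gives $\dot J=-D$, where $D=\|F\|^2+\lambda h$. On $\mathcal C$, both $D$ and $F$ vanish exactly on $\mathcal K$. We claim the Łojasiewicz-type inequality

$$\min_{p\in\mathcal K}|J(\theta)-J(p)|\le2N^{14}D(\theta),\qquad\theta\in\mathcal C.\tag{4}$$

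The left side is at most $2N^2$, so we may assume $D\le N^{-12}$.

Then $\|F\|\le1/(2N)$, which gives $\lambda\ge1/(2N^2)$. Hence $h\le2N^2D\le1/N$. It follows that $\|\nabla h\|\ge1/N$ and $\lambda\le2N^2$. Following $-\nabla h$ leads to a point $\theta'\in\partial\mathcal C$ with $\|\theta'-\theta\|\le Nh\le2N^3D$. Keeping the multiplier $\lambda(\theta)$ fixed,

$$r(\theta')\le\sqrt D+3N^3\cdot2N^3D\le7\sqrt D .$$

So some $p\in\mathcal K$ satisfies $\|\theta'-p\|\le7N\sqrt D$. Its multiplier $\lambda_p$ is at most $N^2$. Taylor's formula for $J-\lambda_ph$ gives $|J(\theta')-J(p)|\le49N^5D$. Also $|J(\theta)-J(\theta')|\le2N^4D$, which proves (4).

Along a nonconstant solution,

$$\int\|F\|\,dt\le\int\frac{|dJ|}{\sqrt D}\le\sqrt2N^7|\mathcal K|\int_{-2N^2}^{2N^2}\frac{dv}{\sqrt{|v|}}=\ell .$$

A solution of finite length converges to an equilibrium. ∎

Near $p\in\mathcal K$, the field $F$ is smooth, $\dot h=-h$, and $F|_{\partial\mathcal C}$ is the negative gradient of $J|_{\partial\mathcal C}$. So $p$ is hyperbolic. If its index is $k$, its local unstable manifold has dimension $k$ and lies in $\partial\mathcal C$. By the stable manifold theorem, the set of points attracted to $p$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-k}$.

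## V. Safe Convergence with Three KKT Points

We first contract individual paths, and then combine the contractions into a strategy.

**Lemma 2 (Contraction of Paths).** *Let Assumptions 1–2 hold with $|\mathcal K|\le3$. Every path $[0,1]\to\mathcal C$ is $(4\ell+12)$-contractible.*

*Proof.* Approximate the path by a polygon in the interior of $\mathcal C$. Consider the translations for which this polygon meets a point attracted to a KKT point of index at least two. They lie in countably many Lipschitz images of subsets of $\mathbb R^{n-1}$, and so form a null set. After one small move, every point of the path is therefore attracted to a KKT point of index zero or one.

**Case A) No point of index one.** The only point of index zero is $\theta^*_c$. By compactness, the flow carries the path uniformly to it. A small move finishes the contraction, with total width at most $\ell+2$.

In the other two cases we choose a compact forward invariant set $S$ that the whole path enters in finite time. The set $A=\bigcap_{t\ge0}\phi_t(S)$ attracts $S$ uniformly and is the union of the complete orbits in $S$. Since $J$ decreases strictly, these orbits are equilibria or connections between equilibria.

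In both cases $A$ will be an arc or a simple closed curve. It therefore admits a retraction $\varrho$ from a neighborhood. For large $T$, the flow followed by a small move deforms the inclusion of $S$ to $\varrho\circ\phi_T$. Thus the original path deforms into $A$ with width at most $\ell+2$. It remains to show that the inclusion of $A$ is $(3\ell+10)$-contractible.

**Case B) Indices $0,0,1$.** Take $S=\mathcal C$. Then $A$ is connected and consists of the three equilibria and the two unstable orbits of the saddle. It is an arc of length at most $2\ell$, which contracts along itself.

**Case C) Indices $0,1,2$.** Call the points $p_0,p_1,p_2$. Since $\mathcal C$ is contractible, the 2-cell is attached after the 1-cell and with degree $\pm1$. Take $S=\mathcal C\cap\{J\le v\}$ with $v$ just below $J(p_2)$. Then $\pi_1(S)\cong\mathbb Z$ is generated by a loop $\sigma$ so close to $p_2$ that it is $1$-contractible.

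Both unstable orbits of $p_1$ end at $p_0$, so $A$ is a simple closed curve. The map $\varrho\circ\phi_T:S\to A$ restricts to a homeomorphism of $A$, and hence is onto on fundamental groups. Consequently $\alpha=\varrho\circ\phi_T\circ\sigma$ has degree $\pm1$.

Identify $A$ with $\mathbb R/\mathbb Z$. After a small move and a choice of orientation, $\alpha$ lifts to a piecewise linear function $\tilde\alpha$ with no constant pieces and with $\tilde\alpha(s+1)=\tilde\alpha(s)+1$. The homotopies above give paths $\beta_s$ from $\alpha(s)$ to $p_2$. They are continuous and 1-periodic in $s$, and have length at most $\ell+3$.

The loop $\alpha$ may backtrack many times, and we must remove this at bounded cost. Put $s(z)=\min\{s:\tilde\alpha(s)=z\}$. The family $z\mapsto\beta_{s(z)}$ is periodic and has finitely many jumps per period. At a jump from $s$ to $s'$,

$$\tilde\alpha(s)=\tilde\alpha(s')=z,\qquad\tilde\alpha\le z\text{ on }[s,s'].$$

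Let $s_*$ minimize $\tilde\alpha$ on this interval. The mountain climbing theorem [15] says that two piecewise linear self-maps of $[0,1]$ fixing both endpoints become equal after composition with suitable continuous self-maps fixing both endpoints. Applied to the two sides of $s_*$, it gives a continuous motion of $(s_1,s_2)$ from $(s_*,s_*)$ to $(s,s')$ with $\tilde\alpha(s_1)=\tilde\alpha(s_2)$. We obtain homotopies with fixed endpoints

$$\beta_s\simeq\beta_s\bar\beta_{s_*}\beta_{s_*}\simeq\beta_s\bar\beta_{s_1}\beta_{s_2}\simeq\beta_s\bar\beta_s\beta_{s'}\simeq\beta_{s'} .$$

The first and last steps grow or shrink a retraced piece. Every path involved has length at most $3(\ell+3)$.

Insert these homotopies at the jumps. This contracts, with width at most $3\ell+9$, a loop that goes monotonically once around $A$ with finitely many pauses. Such a loop is a uniform limit of homeomorphisms onto $A$. One more small move shows that the inclusion of $A$ is $(3\ell+10)$-contractible. ∎

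**Lemma 3 (From Paths to Strategies).** *Under Assumption 1, if every path in $\mathcal C$ is $W$-contractible, there is a $(0,0)$-strategy of width at most $2(n+1)(W+1)$.*

*Proof.* Choose any contraction $G:[0,1]\times\mathcal C\to\mathcal C$ from the identity to $\theta_c^*$. Fix $\theta_0$ and contract the path $G(\cdot,\theta_0)$. For $\theta$ near $\theta_0$, precede this contraction by a small move. This gives paths $\beta(\tau,\theta)$ of length at most $W+1$, continuous in $(\tau,\theta)$, from $G(\tau,\theta)$ to a fixed point.

Take a triangulation of $\mathcal C$ fine enough that each star lies in one of these neighborhoods. Let $U_j$ be the union of the open stars, in the barycentric subdivision, of the barycenters of the $j$-simplices. The sets $U_0,\dots,U_n$ cover $\mathcal C$. The stars within each $U_j$ are disjoint, so we get a continuous family $\beta_j(\tau,\theta)$ over $U_j$ whose terminal point does not depend on $\tau$.

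Choose a partition of unity $\eta_j$ subordinate to this cover. Choose continuous $\mu_j:\mathcal C\to[0,1]$ supported in $U_j$ and equal to one on the support of $\eta_j$. Put $\tau_j=\sum_{i<j}\eta_i(\theta)$.

For $\theta\in U_j$, define leg $j$ as follows. Run along $\beta_j(\tau_j,\theta)$ from parameter $0$ to $\mu_j(\theta)$. Then run along $\beta_j(\tau_{j+1},\theta)$ from $\mu_j(\theta)$ back to $0$. The two halves meet, because either $\mu_j=1$ or $\tau_j=\tau_{j+1}$. Off the support of $\mu_j$, let the leg be constant at $G(\tau_j,\theta)$.

Leg $j$ depends continuously on $\theta$, joins $G(\tau_j,\theta)$ to $G(\tau_{j+1},\theta)$, and has length at most $2(W+1)$. Concatenate the $n+1$ legs. ∎

Taking $\ell\le24N^8$ in Lemmas 2 and 3 gives the upper bound.

**Theorem 4 (Polynomial Length).** *Let Assumptions 1–2 hold with $|\mathcal K|\le3$. There is a $(0,0)$-strategy of width at most $200(n+1)N^8$.*

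## VI. Example with Five KKT Points

Fix $n\ge6$. Let $\langle\mathsf a,\mathsf t\mid R_1,R_2\rangle$ present the trivial group, with relators of length at most $m$. Write $\operatorname{Area}(\mathsf a)$ for the least number of conjugates of $R_1^{\pm1},R_2^{\pm1}$ whose product in the free group is $\mathsf a$. Below, $C$ denotes positive constants that may depend on $n$ but not on the presentation.

Use coordinates

$$\theta=(x,u,w,y)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{n-5}\times\mathbb R,\qquad J(\theta)=y.$$

The lower half of the safe set will carry the two generators, and the upper half will contain one cap for each relator. The following smooth data are fixed independently of the presentation.

- A function $q:\mathbb R^2\to\mathbb R$ tends to infinity at infinity. Its only critical points in $\{q\le1\}$ are one minimum and two saddles, all nondegenerate and with values below $-31$. (Take a bowl containing two hills that rise above both saddles, and rescale its values.)
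- The set $P=\{q\le1/2\}$ is then a disk with two holes. Two based loops in $\{q\le-31\}$, constant near their endpoints, freely generate $\pi_1(P)$. We identify them with $\mathsf a,\mathsf t$.
- A constant $\Lambda>0$ is so large that $q\le-30$ within distance $\sqrt{6/\Lambda}$ of these loops.
- With $u_{1,2}=(\pm3,0)$, a function $b$ equals $3(\|u-u_j\|^2-1)^2-5$ on $B_2(u_j)$ and is at least $1$ elsewhere. Its critical points below level $1$ are the two unit circles, with value $-5$, and the nondegenerate maxima $u_j$, with value $-2$.
- A nondecreasing function $\chi(y)$ equals $0$ for $y\le-1/4$ and $1$ for $y\ge-1/8$. Finally, $\psi(y)=4(y^2-1)^2$.

Let $\gamma_j:\mathbb R/2\pi\mathbb Z\to P$ spell $R_j$ in the two loops, giving equal time to each letter. Using fixed radial cutoffs, choose a smooth compactly supported $\Gamma:\mathbb R^2\to\mathbb R^2$ with

$$\Gamma(u)=\gamma_j(\arg(u-u_j))\qquad\text{for }0.4\le\|u-u_j\|\le2 .$$

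Its derivatives of order $k\le2$ are bounded by $Cm^k$. Define

$$\begin{aligned}
g_0&=q(x)+\|u\|^2+\|w\|^2,\\
g_1&=\Lambda\|x-\Gamma(u)\|^2+b(u)+\|w\|^2,\\
f&=(1-\chi(y))g_0+\chi(y)g_1+\psi(y),\qquad Z=\{f\le1/2\}.
\end{aligned}\tag{5}$$

Then $Z\subset B_C(0)$. On a unit neighborhood of this ball, $\|\nabla f\|\le Cm$ and $\|\nabla^2f\|\le Cm^2$. The safe set will be $\{f\le0\}$.

If $g_1\le-3$, then $b(u)\le-3$ and $\Lambda\|x-\Gamma(u)\|^2\le2$. Since $\|u\|\le5$ on both disks and $b\ge-5$, it follows that

$$g_1\le-3\ \Longrightarrow\ 0.4\le\|u-u_j\|\le2\text{ for some }j,\quad q(x)\le-30,\quad g_0\le g_1.\tag{6}$$

For $-1/4\le y\le0$ we have $\psi\ge7/2$. A point of $Z$ in this slab therefore has $\min\{g_0,g_1\}\le-3$, and (6) rules out $g_1<g_0$. Consequently:

$$\text{on }Z,\quad \partial_yf\ge\psi'\text{ and }\operatorname{sign}\partial_yf=\operatorname{sign}\psi';\qquad\text{on }Z\cap\{y\le0\},\quad x\in P.\tag{7}$$

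**Lemma 5 (KKT Points and Conditioning).** *On $\{|f|\le1/2\}$ we have $\|\nabla f\|\ge1/(Cm)$. The problem $(J,-f)$ has exactly five KKT points, of indices $0,1,1,2,2$, and $r\ge\operatorname{dist}(\cdot,\mathcal K)/(Cm^3)$ on $\{f=0\}$.*

*Proof.* For $y\le-1/4$, $f$ equals the fixed function $f_0=g_0+\psi$. For $y\ge-1/8$, it equals $f_1\circ\Phi$, where

$$f_1=\Lambda\|x\|^2+b(u)+\|w\|^2+\psi(y),\qquad\Phi(\theta)=(x-\Gamma(u),u,w,y).$$

The function $f_1$ is fixed, and $\Phi^{\pm1}$ are $Cm$-Lipschitz and preserve $y$.

In its region, $f_0$ has critical values only below $-31$ or above $1$. The critical values of $f_1$ are $-5,-2,-1$ or at least $1$. In the intervening slab, (7) gives $\partial_yf\ge1/C$ on $Z$. Compactness now gives the gradient bound.

Let $\nabla'$ denote the gradient in $(x,u,w)$. A point is KKT exactly when $f=0$, $\nabla'f=0$ and $\partial_yf<0$. By (7), this requires $y<-1$ or $0<y<1$.

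On the first interval, $\psi$ takes each positive value once. This gives one KKT point for each of the three negative critical points of $g_0$. On the second interval, $\psi$ takes each value in $(0,4)$ once. The critical points of $g_1$ with values in $(-4,0)$ are $(\Gamma(u_j),u_j,0)$, which gives two more. Near each of the five points, the boundary is the graph of $y=\psi^{-1}(-g_k)$ for the relevant $k\in\{0,1\}$. This has positive derivative with respect to $g_k$, so the indices are $0,1,1,2,2$.

If $\partial_yf\ge0$, then $r=1$. Otherwise $r=\|\nabla'f\|/\|\nabla f\|$. Consider the fixed compact sets $\{f_0=0,\ y\le-1\}$ and $\{f_1=0,\ 0\le y\le1\}$. On them, $\nabla'f_k$ vanishes only at the points corresponding to $\mathcal K$, where $(\nabla'f_k,f_k)$ has an invertible Jacobian. So $\|\nabla'f_k\|$ is at least $1/C$ times the distance to those points. Passing through $\Phi$ loses a factor $Cm^2$, and dividing by $\|\nabla f\|$ loses $Cm$. ∎

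**Lemma 6 (The Barrier).** *There is a smooth $h$, equal to $-f$ on $\{f\le1/4\}$ and below $-1/4$ elsewhere, such that $(J,h)$ satisfies Assumptions 1–2 with $N=Cm^3$.*

*Proof.* By Lemma 5, $Z$ is a compact smooth domain diffeomorphic to $\{f\le0\}$. The hyperplane $y=0$ is transverse to $\partial Z$, because $-7/2$ is a regular value of $g_1$. We cut $Z$ along it and use (7).

- In the lower half, move $y$ to $-1$ and then $(u,w)$ to zero. This shows that $x$ is a homotopy equivalence onto $P$.
- In the upper half, move $y$ to $1$, $x$ to $\Gamma(u)$ and $w$ to zero. This retracts it onto a copy of $\{b\le1/2\}$, which is two disks.
- The common slice retracts onto the graph of $\Gamma$ over $\{b\le-7/2\}$, which is two annuli. Their core circles have $x$-coordinates $\gamma_1,\gamma_2$.

Thus $Z$ is homotopy equivalent to the 2-complex of the presentation. That complex is simply connected and has Euler characteristic one, so it is contractible.

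The same argument applies to the $(n-1)$-dimensional domain $Z\cap\{w_1=0\}$, whose boundary is therefore connected by Lefschetz duality. The double of this domain is $\partial Z$. By van Kampen's theorem, $\partial Z$ is simply connected.

By Smale's theorem, a compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball [16, §9]. A smooth embedding of the closed $n$-ball in $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$ [17]. Hence there are global coordinates in which $Z$ is the unit ball. In them, $f$ has positive radial derivative on $\partial Z$. Extend this derivative smoothly and positively, with value one far away, and integrate. This gives a smooth proper function $g$, equal to $f$ on $Z$, with $g>1/2$ and $\nabla g\ne0$ outside $Z$.

Fix a smooth nondecreasing $\kappa_0$ with $\kappa_0(s)=s$ for $s\le1/4$ and $\kappa_0$ constant for $s\ge1/2$. Choose a smooth $\kappa_1$ that vanishes for $s\le1/4$ and has $\kappa_1'>0$ for $s>1/4$, such that the gradient and Hessian of $\kappa_1\circ g$ are bounded by one. Since $g$ is proper, we can take $\kappa_1'$ to be a sum of bump functions with sufficiently small coefficients.

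Set $h=-(\kappa_0+\kappa_1)\circ g$. Its gradient and Hessian are bounded by $Cm^2$ everywhere. Since $(\kappa_0+\kappa_1)'>0$, Assumption 1.2 holds. Every local minimizer is a KKT point of index zero, so there is exactly one. Lemma 5 gives the remaining conditions. ∎

**Lemma 7 (Width Bounds Area).** *There is $\nu_0>0$, independent of the presentation, such that any $(1/4,\nu_0)$-strategy of width $W$ for this problem satisfies*

$$\log_2\operatorname{Area}(\mathsf a)\le Cm^2(W+1).\tag{8}$$

*Proof.* Near $\theta_c^*$ we have $f=f_0$. We can therefore fix $\nu_0$ with $B_{\nu_0}(\theta^*_c)\subset\mathcal C_{-1/4}$. Assume $W<\infty$.

*Reading words.* Let $\Sigma=\{u=u_1\}\cup\{u=u_2\}$. On $Z\setminus(\Sigma\cap\{y>0\})$ define

$$\Pi(\theta)=\begin{cases}x,&y\le0,\\ x-\Gamma(u)+\gamma_j(\arg(u-u_j)),&y\ge0,\ u\in B_2(u_j).\end{cases}$$

By (6), the two formulas agree at $y=0$. The first takes values in $P$ by (7). So does the second, because $\Lambda\|x-\Gamma(u)\|^2\le11/2$ there. Thus $\Pi$ is a continuous map into $P$.

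Choose $\varepsilon=1/(Cm)<1/6$ so that the $3\varepsilon$-neighborhood of $\mathcal C_{-1/4}$ lies in $Z$. Choose a set $V$ of at most $Cm^n$ points and a rounding map $\mathcal C_{-1/4}\to V$ that moves points by at most $\varepsilon$. We take $V$ in general position, so that every segment between its points misses the codimension-two set $\Sigma$.

Call a possibly degenerate triangle *small* if its vertices are in $V$ and lie in one ball of radius $3\varepsilon$ centered in $\mathcal C_{-1/4}$. A small triangle lies in $Z$. It meets $\Sigma$ in at most one point, which is interior and transverse.

If there is no such point with $y>0$, then $\Pi$ maps the triangle's boundary to a null-homotopic loop. Otherwise, shrink the boundary to a tiny loop around that point. Along this loop, $u$ winds once around some $u_j$. Scaling $x-\Gamma(u)$ to zero shows that its image is freely homotopic in $P$ to $\gamma_j^{\pm1}$. So each small triangle contributes at most one conjugate of a relator or its inverse.

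*Discretizing the strategy.* Let $\alpha:[0,1]\to\mathcal C$ be the fixed loop on which $x$ traces $\mathsf a$ and $(u,w,y)=(0,0,-1)$. Let $\zeta_s$ follow $\alpha|_{[0,s]}$, then $\Theta(\cdot,\alpha(s))$, then the segment to $\theta_c^*$. These paths lie in $\mathcal C_{-1/4}$, have common endpoints and depend continuously on $s$. Their lengths are at most $W+C$. Up to parametrization, $\zeta_1=\alpha\zeta_0$.

Divide each $\zeta_s$ into arcs of length at most $\varepsilon$ and round the division points. This gives a polygon $Q_s$ with at most $M=\lceil Cm(W+1)\rceil$ edges. For $\zeta_1$, use a division of $\alpha$ followed by the division of $\zeta_0$. The polygon approximating $\alpha$ is homotopic to $\alpha$ in $Z\cap\{y<0\}$. Hence $\Pi(Q_1\bar Q_0)$ represents a conjugate of $\mathsf a$.

Suppose that $\zeta_s$ and $\zeta_{s'}$ are uniformly within $\varepsilon$. Merge their division times and advance along one polygon at a time. When $Q_s$ advances at time $t$, its old and new vertices lie within $2\varepsilon$ of $\zeta_s(t)$. The current vertex of $Q_{s'}$ lies within $3\varepsilon$ of $\zeta_s(t)$. These three vertices form a small triangle, and the same holds when $Q_{s'}$ advances. Thus $\Pi(Q_{s'}\bar Q_s)$ is a product of at most $2M$ conjugates of relators or their inverses.

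*Counting.* By uniform continuity, finitely many such steps lead from $Q_0$ to $Q_1$. Whenever a polygon occurs twice, delete the steps between the occurrences. At most $|V|^M$ polygons remain. Therefore $\operatorname{Area}(\mathsf a)\le2M|V|^M$, which gives (8). ∎

We now choose the presentation. Lishak [10, Theorem 2.3, arXiv version] proves that for all large $i$ there is a word $v_i$ of length less than $100\cdot2^i$ such that

$$\langle\mathsf a,\mathsf b,\mathsf t\mid\mathsf b^{-1}\mathsf a\mathsf b\mathsf a^{-2},\ \mathsf t^{-1}\mathsf a\mathsf t\mathsf b^{-1},\ v_i\rangle$$

presents the trivial group and has $\operatorname{Area}(\mathsf a)>E_{i-1}$. Substitute $\mathsf b=\mathsf t^{-1}\mathsf a\mathsf t$. This leaves two generators and two relators of length at most $m=300\cdot2^i$. Each new relator is a product of at most $m$ conjugates of the old relators and their inverses. So the new presentation has $\operatorname{Area}(\mathsf a)\ge E_{i-1}/m$.

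**Theorem 8 (Non-Elementary Length).** *For each $n\ge6$ there are $C,\nu_0>0$ with the following property. For every sufficiently large $i$ there is a barrier $h$ on $\mathbb R^n$ such that, with $J(\theta)=\theta_n$:*

1. *Assumptions 1–2 hold with $N=C8^i$;*
2. *there are exactly five KKT points, namely the minimizer and four nondegenerate saddles;*
3. *every $(\delta,\nu)$-strategy with $\delta\le1/4$ and $\nu\le\nu_0$ has a path of length greater than $E_{i-3}$.*

*Proof.* Lemmas 5 and 6 give the first two statements. By Lemma 7, the width satisfies

$$W+1\ge\frac{E_{i-2}-\log_2m}{Cm^2}.$$

Since $E_{i-2}=2^{E_{i-3}}$ and $m=300\cdot2^i$, the right side exceeds $E_{i-3}+1$ for large $i$. ∎

**Remark 1.** Strategies for these examples do exist, since $\mathcal C$ is a ball. The bound also applies to problems that meet all the hypotheses of [1]. Let $\Psi$ be a diffeomorphism of $\mathbb R^n$ taking $\mathcal C$ to $B_1(0)$, and put $\tilde J(\theta)=-\Psi(\theta_c^*)^T\Psi(\theta)$. Then $(\tilde J,h)$ satisfies Assumptions 1–3 and 6 of [1] and has the same minimizer. Definition (2) involves only $h$ and $\theta_c^*$, so statement 3 holds for this problem too. By Theorem 4, every objective that restores the Optimizer Condition with this minimizer must have non-elementary conditioning.

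**Remark 2.** The cost comes from requiring continuity together with convergence from *every* safe point, as [1] does. In the same examples, Section IV shows that (3) converges to $\theta_c^*$ from almost every safe point, along a path of length at most $40N^8$. Controllers whose trajectories depend discontinuously on the initial condition are not covered by Theorem 8.

## VII. Conclusion

For well-conditioned problems on a ball, the Optimizer Condition of [1] can be relaxed from one KKT point to three without losing continuous safe strategies of polynomial length. At five, in dimension at least six, no elementary bound survives, even with a fixed safety tolerance and full knowledge of the maps. The strategy of Theorem 4 uses the model, and we do not know whether a model-free controller can match it. The threshold in dimensions below six is not determined here.
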